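\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\one{\mathbf{1}}
\def\bpi{\boldsymbol{\pi}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\ab{\overline{\alpha}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{\huge Commute times and the rate of row-stochastic gradient tracking under unequal broadcast ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient tracking with row-stochastic weights was designed for agents that broadcast at different power levels and cannot count their listeners. It converges as $O(\mu^k)$, and we ask how large the time constant $1/(1-\mu)$ is on such networks. We first bound it from both sides for each weight matrix, up to factors polynomial in the number $n$ of agents and in the condition number. With the best agent-wise step-sizes, it is the mean commute time of the underlying random walk. With the best common step-size and equal-neighbor weights, it is the reciprocal of the smallest stationary probability. We then place the agents on a grid. The column-stochastic method ADD-OPT has a polynomial time constant for \emph{every} assignment of ranges. The row-stochastic method, however its step-sizes are tuned, has a time constant that is exponential in the range of two strong transmitters, and superpolynomial for log-normal or power-law ranges. On a line with bounded random ranges, the logarithm of its time constant, divided by $\sqrt n$, converges in law to an explicit positive functional of Brownian motion.
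\end{abstract}

\section{Introduction}\label{s1}
Suppose that $n$ agents wish to minimize $\sum_if_i$, where $f_i$ is private to agent~$i$ and some links carry messages in one direction only. Methods built on push-sum, such as ADD-OPT~\cite{addopt} and Push-DIGing~\cite{diging}, converge linearly, but each agent has to know how many agents hear it. Xi, Mai, Xin, Abed, and Khan~\cite{xi}, building on~\cite{mai}, removed this requirement. In their method, an agent averages what it hears with a row-stochastic matrix $A$ and divides its gradient by the return probability $[A^k]_{ii}$. FROST~\cite{frost} is the same method with uncoordinated step-sizes. The motivating example in~\cite{xi} is a network of agents that broadcast at different power levels.

We first recall what is known about the rate. The bounds in~\cite{xi,frost} are one-sided, and involve norm-equivalence constants and $\sup_{k,i}1/[A^k]_{ii}$. Ref.~\cite{liang1} describes a directed network by a spectral gap and by the skewness of its Perron vector. Ref.~\cite{liang2} uses these two parameters to obtain nearly optimal bounds for nonconvex problems with row-stochastic weights. The lower bounds in these two papers are proved on specially constructed matrices, so they do not give the rate on a prescribed network. Exact worst-case rates are known for two tracking methods without eigenvector scaling~\cite{tian}. It is also known that, on suitably designed digraphs, consensus can be exponentially slow and the Perron vector exponentially skewed~\cite{olsh,liang1}. Such examples do not distinguish row- from column-stochastic weights, since reversing all links exchanges the two.

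In this paper, we ask how fast the method of~\cite{xi} is on the networks that motivated it. To our knowledge, this has not been studied. Theorem~\ref{thm1} gives upper and lower bounds on the rate, for each individual matrix, in terms of commute times. Theorems~\ref{thm2} and~\ref{thm3} apply it to agents on a grid with unequal ranges, where the two kinds of weights behave very differently. Column-stochastic weights describe a walk that jumps from a sender to a uniform point of its footprint, and this walk has no drift away from the boundary. Row-stochastic weights describe a walk that jumps from a listener to a sender, and this walk is trapped by strong senders. As a result, ADD-OPT is always polynomial on these networks, while the row-stochastic method typically is not, for the random ranges that we consider.

Several of our tools are borrowed. The scale $\exp(\sqrt n)$ is that of Sinai's walk~\cite{sinai}; for walks with bounded jumps it may or may not occur~\cite{bg}, and we have to show that it does. The barrier in Lemma~\ref{push} is a standard device for driftless walks, whose study in random media goes back to~\cite{lawler}. We also use exponentially weighted frequency-domain estimates as in~\cite{boczar}, a sector inequality obtained from cycle decompositions as in~\cite{mathieu}, and a change of variables of the kind used in~\cite{xinkhan}. The ingredients that we believe to be new include a trace identity, which gives lower bounds for all step-sizes at once, and a comparison of the algorithm with a variant that tracks gradients along the time-reversed walk.

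Section~\ref{s2} sets up the problem. Section~\ref{s3} states Theorem~\ref{thm1} and derives the results on broadcast networks from it. Section~\ref{s4} proves Theorem~\ref{thm1}, Section~\ref{s5} works out two examples, and Section~\ref{s6} concludes.

\textbf{Notation:} For an irreducible row-stochastic $A$, let $\bpi$ be its stationary distribution, $\pi_{\min}=\min_i\pi_i$, $\Pi=\diag(\bpi)$, $Y_\infty=\one\bpi^\top$, and $L=I-A$. We use the Euclidean norm $\|\cdot\|_2$, the norm $\|\mb x\|_\pi=\|\Pi^{1/2}\mb x\|_2$, and the matrix norms that they induce. We put $\beta=\|A-Y_\infty\|_\pi$. A superscript $\sharp$ refers to the time reversal $A^\sharp=\Pi^{-1}A^\top\Pi$, and a superscript $H$ is the conjugate transpose. With $\kappa$ the condition number, $X\lesssim Y$ means $X\le(n\kappa)^cY$ for an absolute constant $c$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. These factors do not depend on the weights.

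\section{Problem, Assumptions, and Algorithms}\label{s2}
The agents, $n\ge2$, seek the solution $x^*$ of
\[
\mbox{P1}:\quad\min_{x\in\mathbb R^p}\ \sum_{i=1}^nf_i(x).
\]
\begin{assump}\label{a1}
The matrix $A=\{a_{ij}\}$ is row-stochastic and irreducible, and $a_{ii}\ge1/n$ for all $i$.
\end{assump}
\begin{assump}\label{a2}
Each $f_i$ is $s$-strongly-convex and has an $l$-Lipschitz gradient, where $\kappa=l/s\ge2$.
\end{assump}
We stack the agents' variables as the rows of $\mb x_k$ and $\mb z_k$, with Frobenius norms when $p>1$. The stacked local gradients are $\nabla\mb f(\mb x)$, and every row of $\mb x^*$ is $x^*$. Let $\widetilde Y_k$ be the diagonal part of $A^k$, and let $D$ be a diagonal matrix of positive step-sizes. The algorithm is
\begin{equation}\label{alg}
\mb x_{k+1}=A\mb x_k-D\mb z_k,\qquad \mb z_{k+1}=A\mb z_k+\mb u_{k+1}-\mb u_k,\qquad\mb z_0=\mb u_0,
\end{equation}
with $\mb u_k=\widetilde Y_k^{-1}\nabla\mb f(\mb x_k)$. This is the method of~\cite{xi} when $D=\alpha I$, and FROST in general.

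Let $\mu(D)$ be the supremum of $\limsup_k\|\mb x_k-\mb x^*\|_2^{1/k}$ over all $p$, all $\mb x_0$, and all objectives satisfying Assumption~\ref{a2}. The \emph{time constant} is $T(D)=1/(1-\mu(D))$, or $\infty$ if $\mu(D)\ge1$. It measures how many iterations are eventually needed for each constant-factor gain in accuracy. The optimally tuned values, for common and for uncoordinated step-sizes, are
\[
T_{\rm c}=\inf_{\alpha>0}T(\alpha I)\ \ge\ T_{\rm u}=\inf_DT(D).
\]

A \emph{broadcast network} has one agent at each point of $\{1,\dots,m\}^d$, so that $n=m^d$. Agent $j$ has an integer range $r_j\ge1$, and $i$ hears $j$ if $\|i-j\|_\infty\le r_j$. The in- and out-neighborhoods, $\mc N_i^{\rm in}$ and $\mc N_i^{\rm out}$, include $i$. On these networks we use the equal-neighbor weights
\[
a_{ij}=1/|\mc N_i^{\rm in}|,\qquad b_{ij}=1/|\mc N_j^{\rm out}|\qquad\mbox{if $i$ hears $j$},
\]
and zero otherwise. ADD-OPT uses the column-stochastic matrix $B=\{b_{ij}\}$:
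\[
\widetilde{\mb x}_{k+1}=B\widetilde{\mb x}_k-\alpha\widetilde{\mb z}_k,\qquad
\widetilde{\mb z}_{k+1}=B\widetilde{\mb z}_k+\nabla\mb f(\mb x'_{k+1})-\nabla\mb f(\mb x'_k),\qquad
\mb x'_k=\diag(B^k\one)^{-1}\widetilde{\mb x}_k,
\]
with $\widetilde{\mb z}_0=\nabla\mb f(\mb x_0')$. We write $T_{\rm add}$ for the optimally tuned time constant of its estimates $\mb x_k'$.

\section{Main Results}\label{s3}
Consider the random walk with transition matrix $A$. Let $H_{ij}$ be its mean hitting time from $i$ to $j$, with $H_{ii}=0$, and let $c_{ij}=H_{ij}+H_{ji}$ be the commute time. Define
\begin{gather*}
C_1=\sum_{i,j}\pi_i\pi_jc_{ij},\qquad C_2=\Big(\sum_{i,j}\pi_i\pi_jc_{ij}^2\Big)^{1/2},\qquad C_\infty=\max_{i,j}c_{ij},\\
\Delta=\max_{i,j,u}|H_{ij}+H_{ju}+H_{ui}-H_{iu}-H_{uj}-H_{ji}|.
\end{gather*}
If $A$ is reversible, then $\Delta=0$~\cite{ctw}. We further put
\[
Z=\sum_{k\ge0}(A^k-Y_\infty),\qquad\Gamma=Z\Pi^{-1},\qquad h_j=\Gamma_{jj},\qquad K=\tr Z.
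\]
We have $LZ=ZL=I-Y_\infty$, $Z\one=\mb0$, $\bpi^\top Z=\mb 0$, and the classical identity $H_{ij}=\Gamma_{jj}-\Gamma_{ij}$~\cite[Ch.~2]{af}. It follows that $h_j=\sum_i\pi_iH_{ij}$, that $K=\sum_j\pi_jh_j=\sum_j\pi_jH_{ij}$ for every $i$, and that $C_1=2K$. Since $\Gamma^\sharp=\Gamma^\top$, time reversal preserves commute times.

\begin{lem}\label{basic}
The following hold for all $i,j$:
\begin{enumerate}[label=(\alph*)]
\item $-K\le\Gamma_{ij}\le h_j$ and $|\Gamma_{ij}-\Gamma_{ji}|\le\Delta$;
\item $c_{ij}\le h_i+h_j+2K$ and $\|\mb h\|_\pi\le C_2\le4\|\mb h\|_\pi$;
\item $\|Z\|_2\lesssim C_1$ and $\|Z\Pi^{-1/2}\|_2\lesssim C_2$;
\item if $i\in\mc S$ and $j\notin\mc S$, then $\pi_ia_{ij}\le1/c_{ij}\le\sum_{u\in\mc S,v\notin\mc S}\pi_ua_{uv}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $0\le H_{ij}\le\sum_u\pi_u(H_{iu}+H_{uj})=K+h_j$. The $\bpi$-average over $u$ of the alternating sum in $\Delta$ is $\Gamma_{ji}-\Gamma_{ij}$.

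(b) The first claim follows from (a), and gives the upper bound on $C_2$ because $K\le\|\mb h\|_\pi$. The lower bound is Jensen's inequality applied to $h_j\le\sum_i\pi_ic_{ij}$.

(c) By (a) and $\sum_j\pi_j\Gamma_{ij}=0$, we have $\sum_j\pi_j|\Gamma_{ij}|\le2K$ and $\sum_j\pi_j\Gamma_{ij}^2\le\|\mb h\|_\pi^2+K^2$. These bound the rows of the two matrices.

(d) The walk completes round trips from $i$ to $j$ and back with long-run frequency $1/c_{ij}$. Each trip contains at least one step out of $\mc S$ and at most one step from $i$ to $j$.
\end{proof}

\begin{theorem}\label{thm1}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}[label=(\alph*)]
\item $T_{\rm u}\asymp C_1$, and this order is attained by a multiple of $\Pi$.
\item $C_2+\pi_{\min}^{-1}\lesssim T_{\rm c}\lesssim C_2+\pi_{\min}^{-1}+\Delta$. Moreover, $T(\alpha I)=\infty$ if $\alpha l>4n\pi_{\min}$, and there is an absolute constant $c_0$ such that
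\begin{equation}\label{curve}
T(\alpha I)\asymp\frac1{\alpha l}+\alpha l\,C_2^2\qquad\mbox{whenever}\quad\alpha l\,(\pi_{\min}^{-1}+\Delta)\le(n\kappa)^{-c_0}.
\end{equation}
\item $C_\infty^{2/3}\lesssim T_{\rm c}\lesssim C_\infty$. If every positive weight is at least $1/n$, then $T_{\rm c}\asymp\pi_{\min}^{-1}$.
\end{enumerate}
The upper bounds remain valid if $\mb u_k$ in Eq.~\eqref{alg} is any sequence such that
\begin{equation}\label{pert}
\|\Pi\mb u_k-\nabla\mb f(\mb x_k)\|_2=O\big(\beta^k(1+\|\mb x_k\|_2)\big).
\end{equation}
\end{theorem}
The proof is in Section~\ref{s4}. Note that $\sup_k\|\widetilde Y_k^{-1}\|_2$, which restricts the step-size in~\cite{xi,frost}, does not appear. Section~\ref{s5} shows that both exponents in (c) are attained and that $\Delta$ cannot be dropped from (b).

We now turn to broadcast networks. The first lemma shows that strong senders trap the walk of $A$, by the resetting mechanism familiar from the standard examples of exponential skewness. The second shows that the walk of $B^\top$ cannot be trapped.

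\begin{lem}\label{trap}
Suppose that two agents are the centers of disjoint cubes of radius $R$. Suppose that every agent in either cube hears the center of that cube, has at most $N$ in-neighbors, and otherwise hears only agents within distance $r_0$. Then $C_1\ge\exp((R/r_0-1)/N)$.
\end{lem}
\begin{proof}
One of the cubes, with center $o$, has stationary mass at most $1/2$. Thus $C_1=2\sum_j\pi_jH_{oj}$ is at least the mean time needed to leave this cube from $o$. Call a step that changes the position a move. An excursion from $o$ that leaves the cube before returning makes more than $R/r_0$ moves. Every move from another agent in the cube goes to $o$ with probability at least $1/N$. Hence an excursion leaves the cube with probability at most $\exp(-(R/r_0-1)/N)$, and each excursion takes at least one step.
\end{proof}

\begin{lem}\label{push}
There is $\eta=\eta(d)$ such that, for all ranges, every mean hitting time of $B^\top$ is at most $n(1+(dm^2)^{\eta+1})$.
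\end{lem}
\begin{proof}
Fix a target $o$. Call $j$ \emph{far} if $r:=r_j$ is less than $\varrho:=\|j-o\|_\infty$. A step $\xi$ from a far site has independent coordinates. Each is uniform on an integer interval within $[-r,r]$ that contains $0$ and has at least $r+1$ points. Put $S=\|j-o\|_2^2\in[\varrho^2,d\varrho^2]$, and define $U>-1$ by $\|j+\xi-o\|_2^2=S(1+U)$.

If $\E\xi_c>0$ for a coordinate $c$, then its interval is cut by the lower face of the grid, so $j_c-o_c<r$. The case $\E\xi_c<0$ is symmetric. Therefore $(j_c-o_c)\E\xi_c\le r^2$, and $\E U\le3d(r/\varrho)^2$.

Fix a coordinate that attains $\varrho$. With probability at least $1/6$, it moves toward $o$ by at least $r/2$, which lowers $S$ by at least $\varrho r/2$. Each other coordinate has $|\xi_c|\le r/(12d)$ with probability at least $1/(36d)$, and then raises $S$ by at most $\varrho r/(4d)$. Hence $U\le-r/(4d\varrho)$ with probability at least $p_d=(36d)^{1-d}/6$. Since $(1+U)^{-\eta}\ge1-\eta U+\frac12\eta^2\min(U,0)^2$, for $\eta$ large enough we get
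\[
\E(1+U)^{-\eta}\ge1+\Big(\frac{p_d\eta^2}{32d^2}-3d\eta\Big)\frac{r^2}{\varrho^2}\ge1+\frac1S.
\]
Thus $S^{-\eta}\in(0,1]$ gains at least $(dm^2)^{-\eta-1}$ in expectation at each step from a far site. By optional stopping, the walk reaches a site that is not far in mean time at most $(dm^2)^{\eta+1}$. From there it steps to $o$ with probability at least $1/n$, and after a failure the argument repeats.
\end{proof}

\begin{theorem}\label{thm2}
Consider broadcast networks with $d$ and $\kappa$ fixed.
\begin{enumerate}[label=(\alph*)]
\item $T_{\rm add}\le n^{O(1)}$, uniformly over all assignments of ranges.
\item If two agents at distance more than $2R$ have range $R$ and all others have range $1$, then $T_{\rm u}\gtrsim\exp(R/(3^d+1))$. In particular, $T_{\rm u}$ can be $\exp(\Omega(n^{1/d}))$.
\item Let the ranges be i.i.d.\ copies of $r$, where $\E r^{d+\epsilon}<\infty$ for some $\epsilon>0$ and $\Pr(r\ge t)\ge\exp(-t^{o(1)})$ as $t\to\infty$. Then, for every $b$, $\Pr\big(T_{\rm u}\ge\exp((\ln n)^b)\big)\to1$ as $n\to\infty$.
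\end{enumerate}
\end{theorem}
Part (c) covers log-normal ranges and power-law ranges with tail exponent above $d$, both rounded up to integers.
\begin{proof}
(a) In this part, let $\bpi$ be the stationary distribution of $B^\top$, and let $A=\Pi^{-1}B\Pi$ be its time reversal, which satisfies Assumption~\ref{a1}. The variables $\mb x_k=(n\Pi)^{-1}\widetilde{\mb x}_k$, $\mb z_k=\Pi^{-1}\widetilde{\mb z}_k$, and $\mb u_k=\Pi^{-1}\nabla\mb f(\mb x_k')$ obey Eq.~\eqref{alg} with $D=(\alpha/n)I$. Since $B^k\one=n\bpi+O(\beta^k)$, we have $\mb x_k'-\mb x_k=O(\beta^k\|\mb x_k\|_2)$, so Eq.~\eqref{pert} holds. The rates in the upper bounds of Theorem~\ref{thm1} exceed $\beta$ (see Lemma~\ref{crit}), and so they also apply to $\mb x_k'$. Hence $T_{\rm add}\lesssim C_\infty$, which is polynomial by Lemma~\ref{push}.

(b) Apply Theorem~\ref{thm1}(a) and Lemma~\ref{trap} with $r_0=1$ and $N=3^d+1$.

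(c) Let $R=\lceil(\ln n)^{b'}\rceil$ with $b'$ a large constant, and let $r_0=R^{d/(d+\epsilon)}$. Each in-degree is a sum of independent indicators with mean at most $a=\E(2r+1)^d$. It is at least $N=\lceil\ln n\rceil$ with probability at most $a^N/N!=o(1/n)$.

Since $\Pr(r\ge R)=n^{-o(1)}$, with probability tending to one each of the two outer thirds of the grid, along the first coordinate, contains an agent of range at least $R$. In each third, take the first such agent in a fixed order. The two cubes of radius $R$ around them are disjoint for large $n$. Given the position of one of these agents, the other ranges are stochastically dominated by $r$. The expected number of other agents that have range above $r_0$ and are heard in its cube is therefore at most
\[
\E\big[(2R+2r+1)^d;\,r>r_0\big]=O\big(\E[r^{d+\epsilon};\,r>r_0]\big)\to0.
\]
Lemma~\ref{trap} thus applies with probability tending to one, and $R/(r_0N)$ has order $(\ln n)^{b'\epsilon/(d+\epsilon)-1}$. Theorem~\ref{thm1}(a) gives the claim.
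\end{proof}

On a line, bounded ranges are enough to cause a slowdown. Draw an arc $i\to j$ if $i$ hears $j\ne i$. Every arc out of $i$ carries the stationary flow $\phi_i=\pi_i/|\mc N_i^{\rm in}|$. Inflow equals outflow at each agent, and hence across each cut, and this determines $\phi$ up to a factor. In particular, $\phi$ is constant on a stretch that has only nearest-neighbor arcs. The next lemma shows that three senders can change this constant.

\begin{lem}\label{ratchet}
On a long interval of integers, let agents $0$, $1$, and $2R$ have range $R\ge2$, and let all others have range $1$. Then the values $\phi^-$ and $\phi^+$ of the flow at the two ends are different.
\end{lem}
\begin{proof}
The cut between $R$ and $R+1$ is crossed only by the arcs $R\to R+1$, $R\to2R$, $R+1\to R$, and $R+1\to1$. Hence $\phi_R=\phi_{R+1}$.

Consider the continuous-time walk with rate one on each arc, killed when it reaches $R$. For $v<R$, let $g(v)>0$ be the mean time that it spends at the left end when started at $v$. Solving the balance equations at the agents $v<R$ gives
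\[
\phi^-=a\phi_R+b\phi_{R+1},\qquad a=\sum_{v<R:\ R\to v}g(v),\qquad b=g(1).
\]
These coefficients do not change if agent $2R$ is given range $1$. In that network, the same cut gives $\phi_R=2\phi_{R+1}$, and mirror symmetry gives $\phi^-=\phi^+=\phi_{R+1}$. Thus $2a+b=1$. In the original network, with $\theta=a/b$, it follows that
\[
\phi^-=\frac{\theta+1}{2\theta+1}\,\phi_R.
\]
Every path from $1$ to the left end passes through $0$, so $g(0)\ge g(1)$ and $\theta\ge2$.

After the reflection $i\mapsto2R+1-i$, the same formula holds for $\phi^+$, with $\theta$ replaced by the value $\theta'$ for a single strong sender at $1$. Now the sum defining $a$ runs over $\{1,R-1\}$. If $R=2$, then $\theta'=1$. If $R>2$, then $g(R-1)<g(1)$, because a walk from $R-1$ has to pass through $1$ and may be killed first. Hence $\theta'<2\le\theta$, and $\phi^+\ne\phi^-$.
\end{proof}

\begin{theorem}\label{thm3}
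Let $d=1$, fix $\kappa$, and let the ranges be i.i.d.\ and bounded, with $0<\Pr(r=1)<1$. There is $\sigma>0$, depending only on the law of $r$, such that as $n\to\infty$,
\[
\frac{(\ln T_{\rm c},\ \ln T_{\rm u})}{\sigma\sqrt n}\ \Longrightarrow\ \Big(\max W-\min W,\ \ \min W+\max_{a\le b\le c}(W_b-W_a-W_c)\Big),
\]
where $W$ is a standard Brownian motion on $[0,1]$. Both limits are almost surely positive.
\end{theorem}
\begin{proof}
Let $R$ be the largest possible range, and put $V_i=\ln(\phi_1/\phi_i)$. Balance at $i$ gives $\phi_{i\pm1}\le2R\phi_i$, so $V$ has bounded increments, and $\ln\pi_i=\min V-V_i+O(\ln n)$. For $i<j$, apply Lemma~\ref{basic}(d) to the cuts between $i$ and $j$, and also to consecutive agents together with the triangle inequality. This gives
\[
\ln c_{ij}=\max_{i\le u\le j}V_u-\min V+O(\ln n).
\]
By parts (c) and (a) of Theorem~\ref{thm1},
\[
\ln T_{\rm c}=\max V-\min V+O(\ln n),\qquad
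\ln T_{\rm u}=\min V+\max_{i\le u\le j}(V_u-V_i-V_j)+O(\ln n),
\]
where allowing $i=j$ changes the maximum by $O(1)$. Both functionals are continuous in the supremum norm. It therefore suffices to prove that $V_{\lceil nt\rceil}/\sqrt n$ converges in law to $\sigma W_t$.

Divide the line into cells of $2R$ agents, and cut it at the midpoint of each cell in which all ranges are $1$. Only the two nearest-neighbor arcs cross such a cut. They carry equal flow, so $V$ does not change across the cut, and $\phi$ is balanced on the digraph induced by each segment between consecutive cuts. The increment $X$ of $V$ over a segment is thus a function of the ranges in that segment, and it changes sign when their order is reversed. The segments are i.i.d., their law is invariant under reversal, and their lengths have geometric tails. Hence $X$ is symmetric and has finite variance. The configuration of Lemma~\ref{ratchet} occurs between two cuts with positive probability, so $\E X^2>0$.

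The longest segment, including the two incomplete ones, has length $O(\ln n)$ in probability. Donsker's theorem and the law of large numbers now give the convergence, with $\sigma^2$ equal to $\E X^2$ divided by the mean length of a segment. For positivity, let $a<1$ be the minimizer of $W$, and choose $a<b<c$ with $W_b>W_c$.
\end{proof}

Repeated gossip does not remove the slowdown. One iteration of the multi-gossip method of~\cite{liang2} uses at least $1/(1-\beta)$ rounds, and $1/(1-\beta)\ge\|Z\|_\pi\ge C_1/(2n)$.

\section{Proof of Theorem~\ref{thm1}}\label{s4}
\subsection{Auxiliary Relations}
Lemmas~\ref{res} and~\ref{crit} lead to the upper bounds, and Lemmas~\ref{excite} and~\ref{trace} to the lower bounds. For complex $\zeta$ with $|\zeta|>\beta$, put $w=\zeta-1$ and
\[
Z_w=(\zeta I-A+Y_\infty)^{-1}(I-Y_\infty),\qquad J_w=Y_\infty+wZ_w.
\]
Then $Z_0=Z$, $J_w=w(\zeta I-A)^{-1}$ for $w\neq0$, and $Z_w=Z(I-J_w)$. All these matrices commute.

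\begin{lem}\label{res}
We have $1/(1-\beta)\le n^4C_1$. If $|\zeta|=1$, then $\|J_w\|_\pi\lesssim1$ and $\|J_w\|_2\lesssim1$.
\end{lem}
\begin{proof}
Let $\mc E(\mb x)=\re\mb x^H\Pi L\mb x=\frac12\sum_{u,v}\pi_ua_{uv}|x_u-x_v|^2$. The Cauchy--Schwarz inequality and $a_{uu}\ge1/n$ give
\begin{equation}\label{lazy}
\|L\mb x\|_\pi^2\le2(1-1/n)\,\mc E(\mb x).
\end{equation}
For $i\ne j$, there is a path from $i$ to $j$ whose arcs all have $\pi_ua_{uv}\ge1/(n^2c_{ij})$. Otherwise, the set reachable from $i$ by such arcs would violate Lemma~\ref{basic}(d). Hence $|x_i-x_j|^2\le2n^3c_{ij}\mc E(\mb x)$. If $\bpi^\top\mb x=0$, averaging over $i$ and $j$ gives $\|\mb x\|_\pi^2\le n^3C_1\mc E(\mb x)$. By Eq.~\eqref{lazy}, $\|\mb x\|_\pi^2-\|A\mb x\|_\pi^2\ge2\mc E(\mb x)/n$, and the first claim follows.

Next, let $\|\mb x\|_\pi=1$ and $\lambda=\mb x^H\Pi L\mb x=\sum_{u,v}\pi_ua_{uv}\overline x_u(x_u-x_v)$. The stationary flow is a nonnegative combination of simple cycles. On one cycle, we may subtract from each factor $\overline x_u$ its value at a fixed vertex, which gives $|\sum\overline x_u(x_u-x_v)|\le\frac n2\sum|x_u-x_v|^2$. Thus $|\lambda|\le n\re\lambda$. By Eq.~\eqref{lazy}, $1-|1-\lambda|^2\ge2\re\lambda/n$. Hence, for $|\zeta|=1$,
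\[
|w+\lambda|\ge1-|1-\lambda|\ge|\lambda|/n^2,\qquad|w|\le(1+n^2)|w+\lambda|\le(1+n^2)\|(wI+L)\mb x\|_\pi.
\]
This bounds $\|J_w\|_\pi$, and so each diagonal entry of $J_w$, by $1+n^2$. For $|\zeta|>1$, decomposing at the hitting time $\tau_j$ of $j$ gives $[J_w]_{ij}=\E_i[\zeta^{-\tau_j}]\,[J_w]_{jj}$. By continuity, $|[J_w]_{ij}|\le|[J_w]_{jj}|$ on the unit circle, which bounds $\|J_w\|_2$.
\end{proof}

Let $\ab=\bpi^\top D\one$. The transfer matrix from gradients to iterates is
\[
F(\zeta)=w(\zeta I-A)^{-1}D(\zeta I-A)^{-1}\Pi^{-1}=\frac{\ab}{w}\one\one^\top+F_0(\zeta),\qquad
F_0=(Y_\infty DZ_w+Z_wDJ_w)\Pi^{-1}.
\]
The matrix $F_0$ is analytic for $|\zeta|>\beta$, including at infinity.

\begin{lem}\label{crit}
Let $\beta<\mu<1$, $\ab nl\le1/2$, and $1-\mu\le\ab s/9$. Suppose that, for $|\zeta|=\mu$ and all $\mb b\in\mathbb C^n$,
\[
\re\mb b^HF_0\mb b\ge-\frac{\|\mb b\|_2^2}{4l},\qquad\|\bpi^\top F_0\|_2\le\frac1l.
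\]
Then Eqs.~\eqref{alg} and~\eqref{pert} imply $\|\mb x_k-\mb x^*\|_2=O(\mu^k)$.
\end{lem}
\begin{proof}
Put $\mb e_k=\mb x_k-\mb x^*$, $\mb g_k=\nabla\mb f(\mb x_k)-\nabla\mb f(\mb x^*)$, and $\mb d_k=\Pi\mb u_k-\nabla\mb f(\mb x^*)$. Write $\widehat{\mb e}=\sum_k\mb e_k\zeta^{-k}$, and similarly for $\mb d$. Since $\one^\top\nabla\mb f(\mb x^*)=0$, Eq.~\eqref{alg} gives
\[
\widehat{\mb e}=\zeta(\zeta I-A)^{-1}\big(\mb e_0-DZ_w\Pi^{-1}\nabla\mb f(\mb x^*)\big)-F\widehat{\mb d}.
\]
In $|\zeta|>\beta$, the first term has at most a simple pole at $1$, with residue along $\one$. Hence
\begin{equation}\label{split}
\mb e_k=\one\overline e_k-(F_0*\mb d)_k+\mb r_k,\qquad\overline e_{k+1}=\overline e_k-\ab\one^\top\mb d_k,
\end{equation}
where $*$ is causal convolution and $\mb r_k=O(\gamma^k)$ for some $\gamma<\mu$.

Let $\langle\mb a,\mb b\rangle_N=\sum_{k\le N}\mu^{-2k}\langle\mb a_k,\mb b_k\rangle$, with norm $\|\cdot\|_N$, and suppose that $\|\mb e\|_N\to\infty$. We have $\|\mb g\|_N\le l\|\mb e\|_N$ and, by Eq.~\eqref{pert}, $\|\mb d-\mb g\|_N=o(\|\mb e\|_N)$. Causality and Parseval's identity on $|\zeta|=\mu$ give
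\[
-\langle\mb d,F_0*\mb d\rangle_N\le\frac{\|\mb d\|_N^2}{4l},\qquad\|\bpi^\top F_0*\mb d\|_N\le\frac{\|\mb d\|_N}l.
\]
Multiplying the first relation in Eq.~\eqref{split} by $\bpi^\top$ thus shows that $\|\overline e\|_N\le(2+o(1))\|\mb e\|_N$. Squaring the second relation and summing gives
\[
\langle\mb d,\one\overline e\rangle_N\le\frac{1-\mu^2}{2\ab}\|\overline e\|_N^2+\frac{\ab n}2\|\mb d\|_N^2+O(1).
\]
Together with strong convexity and cocoercivity, these estimates yield
\[
\frac s2\|\mb e\|_N^2+\frac{\|\mb g\|_N^2}{2l}\le\langle\mb g,\mb e\rangle_N\le\Big(\frac{4s}9+o(1)\Big)\|\mb e\|_N^2+\frac{\|\mb g\|_N^2}{2l},
\]
a contradiction. Hence $\|\mb e\|_N$ is bounded.
\end{proof}

For the lower bounds, put $\mb v_k=\mb z_k-\mb u_k$. Eq.~\eqref{alg} becomes
\begin{equation}\label{open}
\mb x_{k+1}=A\mb x_k-D(\mb v_k+\mb u_k),\qquad\mb v_{k+1}=A\mb v_k-L\mb u_k,\qquad\mb v_0=\mb0.
\end{equation}
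For $p=1$, the state lies in $\mc X=\{(\mb x,\mb v):\bpi^\top\mb v=0\}$. Given $\mb q\in[s,l]^n$ and $Q=\diag(\mb q)$, let $M_{\mb q}$ be the linear map on $\mc X$ obtained by substituting $\mb u=\Pi^{-1}Q\mb x$. The algorithm has time-varying gains and a prescribed $\mb v_0$, so we must check that it can excite the slowest mode of $M_{\mb q}$.

\begin{lem}\label{excite}
If $\mu(D)<1$, then the spectral radius $\rho$ of $M_{\mb q}$ is at most $\mu(D)$.
\end{lem}
\begin{proof}
By continuity, we may take $\mb q\in(s,l)^n$. Fix $\mu'>\mu(D)$. First run the algorithm from $\one$ with the scalar objectives $t\xi^2/2$. By induction in Eq.~\eqref{open}, the iterate $\xi_{k,i}$ is a polynomial in $t$ of degree exactly $k$. We may thus fix $t\in(s,l)$ so that, for each $i$, the numbers $\xi_{k,i}$ are nonzero and distinct. They tend to zero, so each is isolated from the others.

Given $i$ and $k_0$, take a smooth, compactly supported $\psi$ that is $1$ near $\xi_{k_0,i}$, and is $0$ near the origin and near every other $\xi_{k,i}$. Give each agent $j$ the objective $(t\xi^2+q_jx^2)/2$ on $\mathbb R^2$, add $\epsilon\psi(\xi)\sin x$ at agent $i$, and start all agents at $(1,0)$. For small $\epsilon$, Assumption~\ref{a2} holds and the minimizer is the origin. The first coordinate evolves as before. The second obeys Eq.~\eqref{open} from the zero state, with $\mb u_k=\widetilde Y_k^{-1}(Q\mb x_k+\mb b_k)$, where $\mb b$ is an impulse of size $\epsilon$ at agent $i$ and time $k_0$. By linearity, every finitely supported $\mb b$ gives $\mb x_k=O(\mu'^k)$, and then $\mb v_k=O(\mu'^k)$ by Eq.~\eqref{open}.

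Such inputs let us prescribe finitely many $\mb u_k$ freely. We claim that Eq.~\eqref{open} is controllable on $\mc X$. Consider a left eigenvector $(\mb a,\mb c)$ with eigenvalue $\zeta$, where $\mb c$ is taken modulo $\bpi$, that annihilates the input. It satisfies
\[
\mb a^\top A=\zeta\mb a^\top,\qquad\mb c^\top A-\mb a^\top D\equiv\zeta\mb c^\top,\qquad\mb a^\top D=-\mb c^\top L,
\]
so $\mb c\equiv\zeta\mb c$. If $\zeta\ne1$, then $\mb c\equiv\mb0$ and $\mb a=\mb0$. If $\zeta=1$, then $\mb a$ is a multiple of $\bpi$ with $\mb a^\top D\one=0$, so again $\mb a=\mb0$ and $\mb c\equiv\mb0$. This proves the claim. Consequently, every solution of the unforced system, started from any state at any time $k_1\ge2n$, is $O(\mu'^k)$.

The transition matrices of that system tend to $M_{\mb q}$. Suppose that $\rho>\mu'$. Split a state into its part $y'$ for the eigenvalues of modulus $\rho$ and the remaining part $y''$. For small $\delta$, choose norms in which $M_{\mb q}$ multiplies $|y'|$ by at least $\rho-\delta$ and $|y''|$ by at most $\rho-4\delta$. For large $k_1$, the transition matrices are within $\delta$ of $M_{\mb q}$ in the norm $\max(|y'|,|y''|)$. They then preserve the cone $|y''|\le|y'|$ and multiply $|y'|$ on it by at least $\rho-2\delta>\mu'$, a contradiction.
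\end{proof}

\begin{lem}\label{trace}
Let $|\mb q|=\one^\top\mb q$ and $\Omega=ZD(I-Y_\infty D/\ab)Z\Pi^{-1}$. Then $|\mb q|\tr(I-M_{\mb q})^{-1}=1/\ab+\Psi_1(\mb q)+\Psi_2(\mb q)$, where
\[
\Psi_1(\mb q)=2K|\mb q|+\frac{\mb q^\top ZD\one+\bpi^\top DZ\Pi^{-1}\mb q}{\ab},\qquad
\Psi_2(\mb q)=|\mb q|\sum_jq_j\Omega_{jj}-\mb q^\top\Omega\mb q.
\]
\end{lem}
\begin{proof}
With $\mb z=\mb v+\Pi^{-1}Q\mb x$, we have $(I-M_{\mb q})(\mb x,\mb v)=(L\mb x+D\mb z,L\mb z)$, and the constraint is $\bpi^\top\mb z=\mb q^\top\mb x$. The preimage of $(\mb a,\mb b)\in\mc X$ is therefore given by
\[
\tau=\frac{\bpi^\top(\mb a-DZ\mb b)}{\ab},\qquad\mb z=Z\mb b+\tau\one,\qquad
\mb x=\Big(I-\frac{\one\mb q^\top}{|\mb q|}\Big)Z(\mb a-D\mb z)+\frac{\tau\one}{|\mb q|}.
\]
The block $\mb a\mapsto\mb x$ has trace $K+(1+\mb q^\top ZD\one)/(\ab|\mb q|)$. These formulas give $\bpi^\top\mb v=0$ for every $\mb b\in\mathbb R^n$, so the trace of the block $\mb b\mapsto\mb v$ may be computed on $\mathbb R^n$. It equals
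\[
K+\frac{\bpi^\top DZ\Pi^{-1}\mb q}{\ab|\mb q|}+\tr\Big[\Big(Q-\frac{\mb q\mb q^\top}{|\mb q|}\Big)\Omega\Big].
\]
Adding the two traces proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
\textbf{Step 1:} The lower bounds.\\
Let $T=T(D)<\infty$. By Lemma~\ref{excite}, the quadratic polynomial in Lemma~\ref{trace} is bounded in modulus by $2n^2lT$ on the cube $[l/2,l]^n$. Extrapolating along lines through the center of this cube bounds it by $O(n^2lT)$ on $[-l,l]^n$. Evaluating at $\mb0$ and $\pm\mb q$ gives the same bound for each homogeneous part. Let $\one_j$ be the $j$th coordinate vector. Since $Z\one=\mb0$, $\bpi^\top Z=\mb0$, $\Omega\bpi=\mb0$, and $\bpi^\top\Omega=\mb0$, we have
\[
\Psi_1(\bpi)=C_1,\qquad\Psi_2(\bpi+\one_j)-2\Psi_2(\bpi)=\Omega_{jj}.
\]
Scaling these arguments by $l/2$, we obtain
\begin{equation}\label{three}
\frac1{\ab l}\lesssim T,\qquad C_1\lesssim T,\qquad l\,|\Omega_{jj}|\lesssim T.
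\end{equation}
The second bound is the lower bound in (a).

Now let $D=\alpha I$, so that $\Omega_{jj}=\alpha\sum_u\pi_u\Gamma_{ju}\Gamma_{uj}$. By Lemma~\ref{basic}(a), we have $\Gamma_{ju}\Gamma_{uj}\ge-\Delta^2$, and also
\[
\sum_u\pi_u\Gamma_{ju}\Gamma_{uj}+K^2=\sum_u\pi_u(\Gamma_{ju}+K)(\Gamma_{uj}+K)\ge\pi_jh_j^2.
\]
Thus $\Omega_{jj}\ge\alpha(\pi_jh_j^2-\min(K,\Delta)^2)$. Summing over $j$ and using Lemma~\ref{basic}(b) gives
\begin{equation}\label{c2}
\alpha l\,C_2^2\lesssim T+\alpha l\min(K,\Delta)^2.
\end{equation}
If $\alpha l\Delta\le1$, the last term is at most $1/(\alpha l)\lesssim T$, which proves the lower bound in Eq.~\eqref{curve}. For arbitrary $\alpha$, dividing Eq.~\eqref{c2} by $\alpha l$ and using Eq.~\eqref{three} gives $C_2\lesssim T$. Finally, Lemma~\ref{excite} gives
\[
-(2n-1)\le\tr M_{l\one}=2\tr A-1-\alpha l\sum_i\pi_i^{-1}.
\]
Hence $\alpha l\le4n\pi_{\min}$, and $\pi_{\min}^{-1}\lesssim T$ by Eq.~\eqref{three}.

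\textbf{Step 2:} The upper bound for uncoordinated step-sizes.\\
The algorithm satisfies Eq.~\eqref{pert}, because $A^k-Y_\infty=O(\beta^k)$. Below, $c$ is a sufficiently large absolute constant, and we only use rates with $1-\mu\le(n\kappa)^{-c}/C_1$. By Lemma~\ref{res}, these exceed $\beta$. Let $|\zeta|=1$ and $\epsilon=(\mu-1)\zeta$. By Lemmas~\ref{basic}(c) and~\ref{res}, we have $\|Z_w\|_2\lesssim C_1$ and $\|Z_w\|_\pi\le1/(1-\beta)\lesssim C_1$. So $\epsilon Z_w$ is at most $1/2$ in both norms, and
\begin{equation}\label{shift}
Z_{w+\epsilon}=Z_w(I+\epsilon Z_w)^{-1}.
\end{equation}
It follows that $\|Z_{w+\epsilon}\|_2\lesssim C_1$ and $\|J_{w+\epsilon}\|_2\lesssim1$. The same bounds hold for $A^\sharp$.

For $D=\alpha\Pi$, we have $\alpha/n\le\ab\le\alpha$ and $F_0=\alpha\big(Y_\infty(Z_w^\sharp)^\top+Z_w(J_w^\sharp)^\top\big)$. Thus $\|F_0\|_2\lesssim\alpha C_1$ on the circle of radius $\mu$. Lemma~\ref{crit} applies with $\alpha l=(n\kappa)^{-c}/C_1$ and $1-\mu=\ab s/9$. This completes the proof of (a).

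\textbf{Step 3:} The upper bound for a common step-size.\\
For $D=\alpha I$, we have $F_0=\alpha wZ_w^2\Pi^{-1}$, so $\bpi^\top F_0=\mb0$. We first bound $\re\mb b^HF_0\mb b$ from below for $|\zeta|=1$, $\zeta\ne1$, where $\re w=-|w|^2/2$ and $\re(1/w)=-1/2$. Put $G=(w\Pi+\Pi L)^{-1}$, so that $F=\alpha J_wG$. The identities
\[
G-G^\top=G(L^\top\Pi-\Pi L)G^\top,\qquad L^\top\Pi-\Pi L=\Pi L(\Gamma-\Gamma^\top)L^\top\Pi,\qquad G\Pi L=I-J_w
\]
give
\begin{equation}\label{rev}
J_wG=J_wG^\top+J_w(I-J_w)(\Gamma-\Gamma^\top)(I-J_w)^\top.
\end{equation}
The last term has Euclidean norm $\lesssim\Delta$, by Lemmas~\ref{basic}(a) and~\ref{res}. The first term corresponds to updating $\mb z_k$ with $A^\sharp$ in place of $A$. To bound it, let $\mb x=J_wG^\top\mb b$, so that
\[
\mb b=w\Pi\mb x+(\Pi L+L^\top\Pi)\mb x+L^\top\Pi L\mb x/w.
\]
By Eq.~\eqref{lazy},
\[
\re\mb b^H\mb x=-\tfrac12\|w\mb x\|_\pi^2+2\mc E(\mb x)-\tfrac12\|L\mb x\|_\pi^2\ge-\tfrac12\|w\mb x\|_\pi^2.
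\]
Since $w\mb x=J_wJ_w^\sharp\Pi^{-1}\mb b$, Lemma~\ref{res} gives $\|w\mb x\|_\pi^2\lesssim\|\mb b\|_2^2/\pi_{\min}$. Also $\re\mb b^HF_0\mb b=\re\mb b^HF\mb b+\alpha|\one^\top\mb b|^2/2$. With Eq.~\eqref{rev}, and by continuity at $\zeta=1$, we obtain
\begin{equation}\label{circle}
-\re\mb b^HF_0(\zeta)\mb b\lesssim\alpha(\pi_{\min}^{-1}+\Delta)\|\mb b\|_2^2,\qquad|\zeta|=1.
\end{equation}

We now move to the circle of radius $\mu$. By Eq.~\eqref{shift}, $F_0(\mu\zeta)-F_0(\zeta)=\alpha\epsilon\,ZEZ\Pi^{-1}$, where
\[
E=(I-J_w)^2(I+\epsilon Z_w)^{-2}\big(I-wZ_w(2I+\epsilon Z_w)\big),\qquad\|E\|_\pi\lesssim1.
\]
Since $ZEZ\Pi^{-1}=(Z\Pi^{-1/2})(\Pi^{1/2}E\Pi^{-1/2})(Z^\sharp\Pi^{-1/2})^\top$, Lemma~\ref{basic}(c) gives
\begin{equation}\label{inside}
\|F_0(\mu\zeta)-F_0(\zeta)\|_2\lesssim\alpha(1-\mu)C_2^2.
\end{equation}
Let $\alpha$ satisfy the condition in Eq.~\eqref{curve}, with $c_0$ large, and set $1/(1-\mu)=(n\kappa)^c(1/(\alpha l)+\alpha lC_2^2)$. This is at least $(n\kappa)^cC_1$, as Step~2 requires. By Eqs.~\eqref{circle} and~\eqref{inside}, all hypotheses of Lemma~\ref{crit} hold, which proves Eq.~\eqref{curve}. The choice $\alpha l=(n\kappa)^{-c_0}/(C_2+\pi_{\min}^{-1}+\Delta)$ completes the proof of (b).

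\textbf{Step 4:} Part (c).\\
We have $C_2\le C_\infty$ and $\Delta\le3C_\infty$, and Lemma~\ref{basic}(d) with $\mc S=\{i\}$ gives $\pi_{\min}^{-1}\le C_\infty$. Hence $T_{\rm c}\lesssim C_\infty$. By Lemma~\ref{basic}(b),
\[
C_\infty\le4\max_jh_j\le4C_2\pi_{\min}^{-1/2}\lesssim T_{\rm c}^{3/2}.
\]
If all positive weights are at least $1/n$, then Lemma~\ref{basic}(d) and the triangle inequality along a path give $C_\infty\le n^2/\pi_{\min}$, so $T_{\rm c}\asymp\pi_{\min}^{-1}$.\hfill$\square$

\section{Examples}\label{s5}
Both examples below can be checked by hand.

\emph{Two power levels.} Nine agents on a line with ranges $(1,1,2,2,1,1,2,1,1)$ have
\[
\phi\ \propto\ (12,\,24,\,60,\,63,\,21,\,21,\,42,\,28,\,14).
\]
Join copies of this network by identifying the last agent of each with the first agent of the next. Each copy multiplies the flow by $7/6$, so $T_{\rm c}\asymp(7/6)^{n/8}$ by Theorem~\ref{thm1}(c). Here no range exceeds $2$, all nearest-neighbor links are two-way, and $T_{\rm add}$ is polynomial.

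\emph{Sharpness of the exponents.} Take a hub and six agents on a ring, fix $\kappa$, and let $\epsilon\to0$. The hub gives weight $\epsilon^3$ to each ring agent. Each ring agent gives weight $\epsilon/4$ to the hub and total weight $\epsilon$ to its ring neighbors, in the same way at every agent. The remaining weight is on the diagonal. A ring agent has stationary mass of order $\epsilon^2$, and Lemma~\ref{basic}(d) gives $c_{ij}\asymp\epsilon^{-3}$ for $i\ne j$. Thus $C_2\asymp\pi_{\min}^{-1}\asymp\epsilon^{-2}$.

If the weight $\epsilon$ is split equally between the two neighbors, then $A$ is reversible, and $T_{\rm c}\asymp\epsilon^{-2}\asymp C_\infty^{2/3}$. If all of it goes to the next agent, then $L$ has a Fourier eigenvector on the ring with eigenvalue $\lambda=\epsilon(3/4-\mathrm i\sqrt3/2)$. On the corresponding invariant plane, $(I-M_{l\one})^{-1}$ has trace $2/\lambda+\alpha l/(\pi_{\min}\lambda^2)$. By Lemma~\ref{excite}, this has positive real part whenever $T(\alpha I)<\infty$. Since $\re\lambda^2=-3\epsilon^2/16$, we need $\alpha l=O(\epsilon^3)$. Eq.~\eqref{three} then gives $T_{\rm c}\asymp\epsilon^{-3}\asymp C_\infty$.

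\section{Conclusions}\label{s6}
Up to polynomial factors, the tuned time constant of row-stochastic gradient tracking is the mean commute time when the step-sizes are uncoordinated. With a common step-size, it is $\pi_{\min}^{-1}$ for equal-neighbor weights and $C_2+\pi_{\min}^{-1}$ for reversible weights. On grids with unequal ranges, these formulas separate the method superpolynomially from its column-stochastic counterpart.

The results concern the asymptotic rate. They do not bound the constant in front of $\mu^k$, and we have not optimized the polynomial factors. The lower bounds are for Eq.~\eqref{alg} with the given weights, so they do not apply to protocols that first use the identifiers to detect one-way links and change the weights. We do not know whether bounded random ranges cause a superpolynomial slowdown in the plane.

\end{document}
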